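\documentclass[]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{theorem}[thm]{Theorem}
\newtheorem{remark}[thm]{Remark}
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{corollary}[thm]{Corollary}
\newenvironment{proof}{{\bf Proof.}}{\hfill$\square$\vskip.5cm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Tor}{\mathbb{T}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\fh}{\mathfrak{h}}
\newcommand{\fb}{\mathfrak{b}}
\newcommand{\fT}{\mathfrak{T}}
\newcommand{\fP}{\mathfrak{P}}
\newcommand{\fM}{\mathfrak{M}}
\newcommand{\Hs}{\mathsf{H}}
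\newcommand{\ABC}{(\mathbf{A},\mathbf{B},\mathbf{C})}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}

\title{Prescribed Torus Flows and Robustly Rotating Factors\\
in the Swamps of Alternating Least Squares}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how the alternating least squares (ALS) iteration for the canonical polyadic decomposition of real third-order tensors moves inside a degenerate swamp. Near suitable degenerate tensors we reduce a sweep to a linear system on the null space of a Hessian, and we draw two conclusions. First, rank-two ALS can simulate every trigonometric polynomial vector field on a torus: there are a tensor and an open set of initial guesses for which the fitted tensors follow the orbits of the field, in a time proportional to the logarithm of the iteration count. For suitable tensors and initial guesses, their accumulation points form a torus of any dimension or a copy of the Lorenz attractor. Second, endless motion also occurs for an open set of data. For every rank $R\ge 6$ and every format with all three dimensions at least $R$, there are open sets of tensors and of initial guesses for which the fitted tensors converge, while six normalized columns of a factor matrix rotate forever. In both results all least squares subproblems have unique solutions and the rank-one terms are unbounded.
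\end{abstract}

\section{Introduction}

The canonical polyadic (CP) decomposition goes back to Hitchcock \cite{Hitch} and writes a tensor as a sum of rank-one terms. Given $\cT\in\R^{I\times J\times K}$ and a number $R$ of terms, one looks for factor matrices $\mathbf A,\mathbf B,\mathbf C$, with columns $a_r,b_r,c_r$, that minimize
\begin{equation}\label{obj}
\mathfrak J\ABC=\frac12\|\cT-\cX\|_F^2,\qquad \cX=\sum_{r=1}^R a_r\circ b_r\circ c_r .
\end{equation}
We call $\cX$ the fitted tensor. The infimum need not be attained \cite{SilLim}. In that case, known as degeneracy, rank-one terms grow without bound and nearly cancel \cite{Krijnen,Paatero}.

The standard method for \eqref{obj} is the alternating least squares (ALS) iteration of Carroll and Chang \cite{CC} and Harshman \cite{Harshman}; see the survey \cite{Kolda}. It minimizes over $\mathbf A$, $\mathbf B$ and $\mathbf C$ in turn. The fitted tensors $\cX^k$ are bounded and their increments are square summable \cite{Musings}. For $R=1$ the iteration converges, as shown for generic tensors by Wang and Chu \cite{WangChu} and for all tensors by Uschmajew \cite{Usch15}. For $R>1$ it converges if the smallest singular values of the subproblems stay away from zero \cite[Theorem~13]{Usch15}. There are also local convergence theorems \cite{HINW,Usch12} and results on accumulation points of bounded iterates \cite{EHK,LKN}. Coordinate minimization can cycle, but Powell's example \cite{Powell} is not of the form \eqref{obj}.

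This theory does not describe the degenerate swamps, in which the terms grow and $\mathfrak J$ hardly changes. The shape of $\mathfrak J$ in swamps was studied in \cite{Swamps,Paatero}. Kindermann and Navasca \cite{KN} observed that after elimination of $\mathbf A$ the functional depends only on the Khatri-Rao range of $\mathbf B$ and $\mathbf C$. Their experiments show that consecutive ranges almost coincide in a swamp, and they proposed this stagnation as an explanation. This raises the question of what the small movements add up to. Does the iteration come to rest in a swamp, and if not, which motions are possible?

In this paper we show that, already for $R=2$, a swamp can carry any flow generated by a trigonometric polynomial vector field $V$ on a torus. We construct a tensor, an embedding $\cW$ of the torus and an open set of initial guesses for which
\[
\cX^k=\cW(\theta(t_k))+O(k^{-1/2}),\qquad \dot\theta=V(\theta),\qquad t_k=c\log k+O(1),
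\]
and every solution $\theta$ occurs (Theorem~\ref{thm:flow}). The Khatri-Rao ranges follow the same flow. Up to a change of time, this includes the bounded orbits of all polynomial differential equations, so the fitted tensors can accumulate on a strange attractor (Corollary~\ref{cor:lorenz}).

These tensors are specially constructed, and one could hope that a small perturbation of the data always stops the motion. For the factors, this is false. If $I,J,K\ge R\ge6$, there are open sets of tensors and of initial guesses for which six normalized columns of $\mathbf B^k$ rotate forever (Theorem~\ref{thm:robust}). Thus, with Gaussian data and a Gaussian initial guess, the normalized factors fail to converge with positive probability, even up to sign and permutation. In this second result the fitted tensors do converge. We do not decide whether they can fail to converge for an open set of data. All statements concern exact arithmetic, and the motions are logarithmically slow.

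Both theorems rest on one formula for the drift of ALS (Proposition~\ref{prop:drift}). Its proof combines the semidefinite Gauss-Seidel analysis of \cite{Keller,Usch12} with an estimate of center manifold type \cite{Carr}. The aim of realizing prescribed flows within a fixed class of systems is borrowed from work on differential equations, such as \cite{Tao,Torres}.

\section{Preliminaries}

Tensors are denoted by calligraphic letters and are identified with trilinear forms. We write $\circ$ for the outer product, $\langle\cdot,\cdot\rangle$ for Euclidean and Frobenius inner products, $\mathbf I$ for identity matrices, and $\Tor^d=(\R/2\pi\mathbb Z)^d$. The torus $\Tor^0$ is a point.

\begin{definition}
An ALS sweep replaces $\mathbf A$, then $\mathbf B$, then $\mathbf C$ by a minimizer of $\mathfrak J$ with the other two matrices fixed. The Khatri-Rao range \cite{KN} is ${\rm KR}(\mathbf B,\mathbf C)={\rm span}\{b_r\circ c_r: r=1,\dots,R\}$.
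\end{definition}

Let $P=(P_1,P_2,P_3)\in\R^{I\times R}\times\R^{J\times R}\times\R^{K\times R}$. We say that $P$ has full rank if each $P_i$ has rank $R$. For a core $\cS\in\R^{R\times R\times R}$, the tensor $P\cdot\cS$ is obtained by applying $P_i$ in mode $i$. With $\cI=\sum_r e_r\circ e_r\circ e_r$, the fitted tensor is $\ABC\cdot\cI$. The group $G={\rm GL}_R(\R)^3$ acts on cores, and $(Pg)\cdot\cS=P\cdot(g\cdot\cS)$ with componentwise products. For a triple $\zeta$ of $R\times R$ matrices, $D^i_\zeta\cS$ is the result of applying $\zeta_i$ in mode $i$ only, and
\[
D_\zeta\cS=D^1_\zeta\cS+D^2_\zeta\cS+D^3_\zeta\cS=\frac{d}{dt}\Big|_{t=0}e^{t\zeta}\cdot\cS .
\]

\begin{lemma}\label{lem:core}
Let $\ABC\cdot\cI=P\cdot\cS$, where $P$ has full rank and $\cS\in G\cdot\cI$. Then $\ABC=Pg$ for some $g\in G$ with $g\cdot\cI=\cS$. Under this substitution, an ALS sweep is the successive minimization of $\|\cT-P\cdot\cS\|_F$ over $P_1,P_2,P_3$.
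\end{lemma}
\begin{proof}
The tensor has multilinear rank $(R,R,R)$, so each factor matrix has the same column space as the corresponding $P_i$. This gives $g$, and applying left inverses of the $P_i$ gives $g\cdot\cI=\cS$. The substitution is an invertible linear change of variables within each block.
\end{proof}

\section{The ALS sweep near a degenerate tensor and its reduction}

Lemma~\ref{lem:core} allows us to keep $P$ bounded and to put the degeneracy into the core. Consider a polynomial family of cores
\[
\cS(n)=\cS_0+\cS_1(n)+O(|n|^2),\qquad n\in\R^m,\quad m\ge1,
\]
with $\cS_1$ linear. Put $\fT=\{D_\zeta\cS_0\}$, where $\zeta$ is arbitrary, and $\fh=\{\zeta:D_\zeta\cS_0=0\}$.

\begin{definition}
The family is a regular degeneration if the following conditions hold.
\begin{enumerate}
\item[(D1)] $\cS_0$ has multilinear rank $(R,R,R)$, and $\cS(n)\in G\cdot\cI$ for all $n$ in a nonempty open cone $\mathfrak C$.
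\item[(D2)] $\cS_1(n)\in\fT$ only for $n=0$.
\item[(D3)] $\dim\fh=2R+m$.
\end{enumerate}
\end{definition}

We fix such a family and expand the functional as
\begin{equation}\label{expand}
\frac12\|\cT-P\cdot\cS(n)\|_F^2=f_0(P)+h_n(P)+O(|n|^2),\qquad
h_n(P)=-\langle\cT-P\cdot\cS_0,\;P\cdot\cS_1(n)\rangle .
\end{equation}
Note that $f_0(Pe^\zeta)=f_0(P)$ for $\zeta\in\fh$.

\begin{definition}
A valley is a smoothly embedded torus $\{P(\theta):\theta\in\Tor^d\}$, $d\ge0$, of full rank critical points of $f_0$, at which the Hessian $\Hs$ of $f_0$ is positive semidefinite with null space
\[
N_\theta=\{\partial_\tau P(\theta):\tau\in\R^d\}\oplus P(\theta)\fh .
\]
\end{definition}

Given a valley, choose a submanifold $\fP$ that contains it and whose tangent space at each $P(\theta)$ is a complement of $P(\theta)\fh$. We first remove the redundancy from the pair $(P,n)$.

\begin{lemma}\label{lem:retr}
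Near the points $(P(\theta),0)$ there is a smooth retraction $\mathfrak r$ onto $\fP\times\R^m$ that preserves $P\cdot\cS(n)$. Its derivative at $(P(\theta),0)$ is the projection along $P(\theta)\fh\times\{0\}$. The condition
\begin{equation}\label{star}
D_\zeta\cS_1(n)-\cS_1(\zeta\star n)\in\fT
\end{equation}
defines a representation $\star$ of $\fh$ on $\R^m$. For $P\in\fP$ and small $\zeta\in\fh$, the second component of $\mathfrak r(Pe^\zeta,n)$ is
\begin{equation}\label{nchange}
n+\zeta\star n+O\big(|\zeta||n|(|\zeta|+|n|)\big).
\end{equation}
\end{lemma}
\begin{proof}
Let $(\delta,n)$ lie in the kernel of the derivative of the map $(P,n)\mapsto P\cdot\cS(n)$ at $(P(\theta),0)$. Project mode $i$ onto the orthogonal complement of the range of $P_i$. By (D1), the columns of $\delta_i$ lie in this range. Hence $\delta=P\zeta$ and $D_\zeta\cS_0+\cS_1(n)=0$, so $n=0$ and $\zeta\in\fh$ by (D2). By (D3), the derivative has rank $(I+J+K-2)R$.

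This number bounds the dimension of the set of tensors of rank $R$. It therefore bounds the rank of the derivative for $n\in\mathfrak C$, and hence everywhere, since the map is polynomial. So the rank is constant near the valley, and the fibers form a foliation there. The manifold $\fP\times\R^m$ is a transversal of complementary dimension. Moving along the local leaves defines $\mathfrak r$.

By dimension, the leaf through $(P,0)$ consists of the points $(Pe^\zeta,0)$ with $\zeta\in\fh$. Write $\mathfrak r(Pe^\zeta,n)=(\tilde P,\tilde n)$. Then $\tilde n-n$ vanishes if $\zeta=0$ or $n=0$. Differentiate $Pe^\zeta\cdot\cS(n)=\tilde P\cdot\cS(\tilde n)$ at $n=0$ and apply left inverses of the $P_i$. This shows that the derivative of $\tilde n$ is the map induced by $e^\zeta$ on $(\fT+\cS_1(\R^m))/\fT\cong\R^m$. Differentiation in $\zeta$ gives \eqref{star}, and Taylor's formula gives \eqref{nchange}.
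\end{proof}

Split an increment of $P$ into its blocks, $\delta=\delta_1+\delta_2+\delta_3$, and define the Gauss-Seidel form
\[
\fb(\delta,\delta')=\sum_{j\le i}\Hs(\delta_j,\delta_i').
\]
The diagonal blocks of $\Hs$ are positive definite by (D1). For $\delta\in N_\theta\setminus\{0\}$ we have
\begin{equation}\label{bform}
\fb(\delta,\delta')=\Hs(\delta_1,\delta_1')-\Hs(\delta_3,\delta_2'),\qquad
\fb(\delta,\delta)=\frac12\sum_i\Hs(\delta_i,\delta_i)>0 .
\end{equation}
Hence there is a unique $\delta=\partial_\tau P(\theta)+P(\theta)\zeta\in N_\theta$ such that
\begin{equation}\label{drift}
\fb(\delta,\delta')=-dh_n(\delta')\qquad\text{for all }\delta'\in N_\theta .
\end{equation}
We call $(\tau,\zeta)=(\tau(\theta,n),\zeta(\theta,n))$ the {\bf drift}. It is linear in $n$.

\begin{proposition}\label{prop:drift}
Near the valley, $\fP\times\R^m$ has smooth coordinates $(\theta,\xi,n)$, where $\xi$ lies in a normed vector bundle over $\Tor^d$ and $(\theta,0,0)$ is the point $(P(\theta),0)$, with the following property for suitable $C_0,n_0>0$. Suppose that the fitted tensor is $P\cdot\cS(n)$, with coordinates satisfying
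\begin{equation}\label{slow}
n\in\mathfrak C,\qquad |n|<n_0,\qquad |\xi|<C_0|n|^2 .
\end{equation}
Then the three subproblems of the next sweep have unique solutions, and the new fitted tensor has coordinates
\begin{equation}\label{step}
\theta^+=\theta+\tau(\theta,n)+O(|n|^2),\qquad
n^+=n+\zeta(\theta,n)\star n+O(|n|^3),\qquad |\xi^+|<C_0|n^+|^2 .
\end{equation}
Every open subset of \eqref{slow} corresponds to an open set of triples $\ABC$. If $\cT$ and the valley depend smoothly on a parameter, then so do the coordinates, and the constants are locally uniform.
\end{proposition}
\begin{proof}
Near $(P(\theta),0)$, successive minimization over $P_1,P_2,P_3$ with $n$ fixed is a smooth map, because the three quadratic problems are positive definite. Let $\Psi$ be this map followed by $\mathfrak r$. By Lemma~\ref{lem:core}, $\Psi$ represents an ALS sweep when $n\in\mathfrak C$. Linearizing the three optimality conditions shows that the minimization sends $P(\theta)+\pi$ to $P(\theta)+\pi+\delta+O(|\pi|^2+|n|^2)$, where $\delta$ is determined by
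\begin{equation}\label{lin}
\fb(\delta,\delta')=-\Hs(\pi,\delta')-dh_n(\delta')\qquad\text{for all increments }\delta'.
\end{equation}

For $n=0$, the choice $\delta'=\delta$ gives
\[
\Hs(\pi+\delta,\pi+\delta)=\Hs(\pi,\pi)-\sum_i\Hs(\delta_i,\delta_i),
\]
and $\delta=0$ only if $\pi\in N_\theta$. Thus, on the tangent space of $\fP$, the derivative $D\Psi$ fixes the directions of the valley and is a strict contraction modulo these directions. They therefore have an invariant spectral complement $F_\theta$, which is smooth in $\theta$. By compactness, $D\Psi$ contracts $F_\theta$ in the norm $\Hs(\xi,\xi)^{1/2}$ by a uniform factor $\lambda<1$.

Now let $\delta$ solve \eqref{drift}. The functional $\fb(\delta,\cdot)+dh_n$ vanishes on $N_\theta$, so it equals $-\Hs(\pi,\cdot)$ for a unique $\pi=\pi(\theta,n)\in F_\theta$. Then \eqref{lin} holds, and $D\Psi(\pi,n)=(\pi+\partial_\tau P,n)$. Take tubular coordinates $(\theta,y)$, $y\in F_\theta$, on $\fP$, and put $\xi=y-\pi(\theta,n)$. Taylor's formula gives
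\[
\theta^+=\theta+\tau(\theta,n)+O(|\xi|^2+|n|^2),\qquad
|\xi^+|\le\lambda|\xi|+C(|\xi|^2+|n|^2).
\]
Fix $C_0>C/(1-\lambda)$ and assume \eqref{slow}. Then $P=P(\theta)+O(|n|)$, and the minimization moves $P$ by $\delta+O(|n|^2)$. Its result is therefore $\tilde Pe^{\tilde\zeta}$ with $\tilde P\in\fP$ and $\tilde\zeta=\zeta(\theta,n)+O(|n|^2)\in\fh$. The formula for $n^+$ follows from \eqref{nchange}. In particular $|n^+|=|n|(1+O(|n|))$, which gives the bound on $\xi^+$ when $n_0$ is small.

Finally, let $\ABC=Pg$ as in Lemma~\ref{lem:core}. A nearby triple is $P'g$ with $P'$ near $P$, and $\mathfrak r(P',n)$ has nearby coordinates. This proves openness. All the constructions are smooth in additional parameters.
\end{proof}

\begin{remark}\label{rem:deg}
If $n_k\to0$, the rank-one terms are unbounded. Otherwise some $P(\theta)\cdot\cS_0$ would have rank $R$, so that $\cS_0\in G\cdot\cI$. The stabilizer of $\cI$ has dimension $2R$, which contradicts (D3).
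\end{remark}

\section{Rank-2 approximation and prescribed flows}

Let $R=2$ and write $P=([a\ x],[b\ y],[c\ z])$. We use the classical two-term degeneration \cite{Paatero,SilLim} in the form
\[
P\cdot\cS(n)=x\circ b\circ c+a\circ y\circ c+a\circ b\circ z+n\;x\circ y\circ z,\qquad n\in\R .
\]
For $n=t^2>0$ this equals
\[
\frac1{2t}\big[(a+tx)\circ(b+ty)\circ(c+tz)-(a-tx)\circ(b-ty)\circ(c-tz)\big],
\]
so (D1) holds with $\mathfrak C=(0,\infty)$. The space $\fT$ is spanned by the seven basis tensors other than $e_2\circ e_2\circ e_2$, which gives (D2) and (D3). The elements of $P\fh$ are
\begin{equation}\label{h2}
\begin{aligned}
\delta a&=\alpha a,&\delta b&=\beta b,&\delta c&=\gamma c,\\
\delta x&=s_1a-(\beta+\gamma)x,\quad&\delta y&=s_2b-(\alpha+\gamma)y,\quad&\delta z&=s_3c-(\alpha+\beta)z,
\end{aligned}
\end{equation}
with $s_1+s_2+s_3=0$. With $\sigma=\alpha+\beta+\gamma$ we have $\zeta\star n=-2\sigma n$.

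\subsection{Construction of the tensor}

Let $V:\Tor^d\to\R^d$, $d\geq 1$, be a trigonometric polynomial of degree less than $L$ in each variable. Let $U$ be the real Euclidean space of complex arrays $(u_k)$, $k\in\{-L,\dots,L\}^d$, with $u_{-k}=\bar u_k$. The unit vectors
\[
u(\theta)=(2L+1)^{-d/2}\big(e^{ik\cdot\theta}\big)_k
\]
embed $\Tor^d$ in $U$, and $\langle\partial_\tau u,\partial_{\tau'}u\rangle=\frac13L(L+1)\,\tau\cdot\tau'$. Let $W_1\subset U\otimes U$ be the span of all $u(\theta)\otimes u(\theta)$, and let $\Pi$ be the orthogonal projector onto $W_1$.

Every real trigonometric polynomial of degree at most $L$ in each variable is a linear function of $u(\theta)$, and also of $u(\theta)\otimes u(\theta)$. Hence there is an antisymmetric bilinear map $\Omega:U\times U\to W_1$ with
\begin{equation}\label{Omega}
\big\langle u(\theta^0)\otimes u(\theta^0),\Omega(u(\theta^1),u(\theta^2))\big\rangle
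=\frac13\sum_{j=1}^d\sin(\theta^2_j-\theta^1_j)\big(V_j(\theta^0)+V_j(\theta^1)+V_j(\theta^2)\big)
\end{equation}
for all $\theta^0,\theta^1,\theta^2\in\Tor^d$. Put $W=\R\oplus W_1$. For $\varepsilon,\kappa,\eta>0$ define $Q=Q_s+Q_a:U\times U\to W$ by
\[
Q_s(b,c)=\big(\langle b,c\rangle,\ \varepsilon\Pi(b\otimes c)\big),\qquad
Q_a(b,c)=\big(0,\ \tfrac\kappa\varepsilon\Omega(b,c)\big).
\]
For $r\in U\oplus W$, let $r_U,r_W$ be its two parts and let $r_0$ be the coordinate of $r_W$ in $\R$. Our tensor is the trilinear form on $U\oplus W$ given by
\begin{equation}\label{tensor}
\cT(r,s,t)=\langle r_W,Q(s_U,t_U)\rangle+\langle s_W,Q(t_U,r_U)\rangle+\langle t_W,Q(r_U,s_U)\rangle-\eta\,r_0s_0t_0 .
\end{equation}
With $u=u(\theta)$, set
\[
w=Q(u,u)=(1,\varepsilon u\otimes u),\qquad \rho=|w|^2=1+\varepsilon^2,\qquad P(\theta)=([u\ w],[u\ w],[u\ w]).
\]
Then $\cW(\theta)=P(\theta)\cdot\cS_0=w\circ u\circ u+u\circ w\circ u+u\circ u\circ w$. This is an embedding of $\Tor^d$, since one slice of $\cW(\theta)$ is $u\otimes u$. The residual $\cE=\cT-\cW(\theta)$ is given by \eqref{tensor} with $Q$ replaced by
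\[
\tilde Q(b,c)=Q(b,c)-\langle u,b\rangle\langle u,c\rangle w .
\]

\begin{lemma}\label{lem:valley}
If $\varepsilon$ and $\eta$ are small, and $\kappa$ is small depending on $\varepsilon$, then $\{P(\theta)\}$ is a valley.
\end{lemma}
\begin{proof}
We have $\tilde Q(u,u)=0$. Since $\langle w,Q_s(b,c)\rangle=\langle b,c\rangle+\varepsilon^2\langle u,b\rangle\langle u,c\rangle$, we also have $\langle w,\tilde Q(u,b)+\tilde Q(b,u)\rangle=0$. Thus $\cE(\cdot,u,u)=0$ and $\cE(\cdot,w,u)+\cE(\cdot,u,w)=0$. By cyclic symmetry $P(\theta)$ is critical, and so $N_\theta$ lies in the null space of $\Hs$.

Call an increment even if $\delta a,\delta b,\delta c\in U$ and $\delta x,\delta y,\delta z\in W$, and odd if the roles of $U$ and $W$ are exchanged. The tensor $\cT$ is invariant under the reflection $\iota$ that changes the sign on $U$. Applying $-\iota$ to $a,b,c$ and $\iota$ to $x,y,z$ preserves $f_0$ and $P(\theta)$. Hence even and odd increments are $\Hs$-orthogonal.

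For an odd increment, the first variation of $P\cdot\cS_0$ has the four orthogonal parts
\begin{gather*}
\delta x\circ u\circ u+u\circ\delta y\circ u+u\circ u\circ\delta z,\qquad
(\delta a\circ w+w\circ\delta b)\circ u,\\
\delta a\circ u\circ w+w\circ u\circ\delta c,\qquad
u\circ(\delta b\circ w+w\circ\delta c).
\end{gather*}
They all vanish only for the directions $(s_1,s_2,s_3)$ in \eqref{h2}, and this remains true at $\varepsilon=0$. The Hessian is the squared norm of this variation plus terms that contain $\tilde Q(u,\cdot)$, $\tilde Q(\cdot,u)$ or $\eta$. These terms are $O(\varepsilon+\kappa/\varepsilon+\eta)$. So $\Hs$ is positive definite on odd increments modulo $N_\theta$.

For even increments it suffices, by continuity and compactness, to take $\kappa=0$. If $a,b,c\in U$ and $x,y,z\in W$, then $2f_0$ is a constant plus the sum of the three cyclic versions of
\[
\big|\,|b||c|\,x-Q(\hat b,\hat c)\big|^2+\big(1-\langle\hat b,\hat c\rangle^2\big)
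+\varepsilon^2\big|(\mathbf I-\Pi)(\hat b\otimes\hat c)\big|^2,\qquad \hat b=\frac b{|b|},\quad \hat c=\frac c{|c|}.
\]
All terms are nonnegative and vanish at $P(\theta)$. For a null vector of $\Hs$, the first terms determine $\delta x,\delta y,\delta z$ from $\delta a,\delta b,\delta c$. The second terms force $\delta a,\delta b,\delta c$ to have the same component $v\perp u$. The third terms give $v\otimes u+u\otimes v\in W_1$.

The $(k,l)$ entry of an element of $W_1$ depends only on $k+l$. Writing $v_k=g(k)u_k$, we see that $g(k)+g(l)$ depends only on $k+l$. Thus $g(k+e_j)-g(k)$ is independent of $k$, and $g$ is affine. Since $g(-k)=\overline{g(k)}$ and $v\perp u$, we obtain $g(k)=ik\cdot\tau$ with $\tau\in\R^d$. So $v=\partial_\tau u$, and the null vector lies in $N_\theta$.
\end{proof}

\subsection{The drift along the valley}

\begin{lemma}\label{lem:drift2}
Let $\mu=(1+2\varepsilon^2)L(L+1)$. The drift along this valley satisfies
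\begin{equation}\label{drift2}
\tau=\frac{\kappa\sigma}{\mu}V(\theta),\qquad
\sigma=\frac{2\eta n}{\rho+\kappa^2|V(\theta)|^2/\mu}.
\end{equation}
\end{lemma}
\begin{proof}
Put $v=\partial_\tau u$ and $\dot w=\partial_\tau w=2Q_s(v,u)$. An element $\delta$ of $N_\theta$ is obtained from \eqref{h2} by adding $v$ to $\delta a,\delta b,\delta c$ and $\dot w$ to $\delta x,\delta y,\delta z$. Primes refer to a second element $\delta'$. We have $v\perp u$, $\dot w\perp w$ and $\langle\dot w,\dot w'\rangle=2\varepsilon^2\langle v,v'\rangle$. Direct expansion gives
\begin{align*}
\Hs(\delta_1,\delta_1')&=\langle\dot w,\dot w'\rangle+\rho(\beta+\gamma)(\beta'+\gamma')+s_1s_1'
+2\rho\big(\langle v,v'\rangle+\alpha\alpha'\big),\\
\Hs(\delta_3,\delta_2')&=\rho\big(\beta'\gamma-(\alpha'+\gamma')\gamma-\beta'(\alpha+\beta)\big)+s_3s_2'\\
&\quad-\cE(w,\delta b',\delta c)-\cE(u,\delta y',\delta c)-\cE(u,\delta b',\delta z).
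\end{align*}
Differentiating \eqref{Omega} at $\theta^0=\theta^1=\theta^2=\theta$ yields
\begin{gather*}
\langle w,Q_a(v,u)\rangle=-\kappa V\cdot\tau,\qquad
\langle\dot w',Q_a(v,u)\rangle=-\tfrac\kappa3\,\tau\cdot DV\tau',\\
\langle w,Q_a(v',v)\rangle=\tfrac\kappa3\big(\tau\cdot DV\tau'-\tau'\cdot DV\tau\big).
\end{gather*}
Therefore
\begin{align*}
\cE(w,\delta b',\delta c)&=\langle v,v'\rangle+\kappa\beta'V\cdot\tau-\kappa\gamma V\cdot\tau'
+\tfrac\kappa3\big(\tau\cdot DV\tau'-\tau'\cdot DV\tau\big),\\
\cE(u,\delta y',\delta c)&=\tfrac12\langle\dot w,\dot w'\rangle+\kappa(\alpha'+\gamma')V\cdot\tau-\tfrac\kappa3\,\tau\cdot DV\tau',\\
\cE(u,\delta b',\delta z)&=\tfrac12\langle\dot w,\dot w'\rangle-\kappa(\alpha+\beta)V\cdot\tau'+\tfrac\kappa3\,\tau'\cdot DV\tau .
\end{align*}
The terms with $DV$ cancel in the sum, which is the reason for averaging over three points in \eqref{Omega}. By \eqref{bform},
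\begin{align*}
\fb(\delta,\delta')&=\mu\,\tau\cdot\tau'+\kappa\big(\sigma'V\cdot\tau-\sigma V\cdot\tau'\big)\\
&\quad+\rho\big(\alpha'(2\alpha+\gamma)+\beta'(2\beta+\alpha)+\gamma'(2\gamma+\beta)\big)+s_1s_1'-s_3s_2' .
\end{align*}
Next, $h_n(P)=-n(\cT-P\cdot\cS_0)(x,y,z)$. Since $\partial_{\tau'}\cW$ vanishes at $(w,w,w)$ and $\cE(r,w,w)=-\eta r_0$, we get $dh_n(\delta')=-2\eta n\sigma'$. Equation \eqref{drift} is now solved by $s_1=s_2=s_3=0$, $\alpha=\beta=\gamma=\sigma/3$ and \eqref{drift2}.
\end{proof}

The functional does not favor any point of the valley, since $f_0$ and $h_n=\eta n$ are constant on it. The motion comes from the antisymmetric part of $\fb$, that is, from the order of the three updates.

\begin{theorem}\label{thm:flow}
Let $V$ be a trigonometric polynomial vector field on $\Tor^d$. There are $N\in\mathbb N$, a tensor $\cT\in\R^{N\times N\times N}$, a smooth embedding $\cW:\Tor^d\to\R^{N\times N\times N}$, a constant $c>0$ and a nonempty open set of initial guesses for $R=2$ with the following properties.
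\begin{enumerate}
\item For each of these initial guesses all ALS subproblems have unique solutions, and
\[
\cX^k=\cW(\theta(t_k))+O(k^{-1/2}),
\]
where $\dot\theta=V(\theta)$, and the times $t_k=c\log k+O(1)$ increase with $t_{k+1}-t_k=O(1/k)$.
\item The point $\theta(0)$ depends continuously on the initial guess and takes every value in $\Tor^d$.
\item The accumulation points of $(\cX^k)$ form the image under $\cW$ of the $\omega$-limit set of $\theta(0)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Take the tensor \eqref{tensor} with parameters as in Lemma~\ref{lem:valley}, and let $c=\kappa/(2\mu)$. Decrease $\kappa$ so that $c\Lambda\le1/4$, where $\Lambda$ is a Lipschitz constant of $V$. Take all initial guesses with coordinates in \eqref{slow}. These coordinates are unique for small $n_0$, because $\cW$ is an embedding. By Proposition~\ref{prop:drift} and Lemma~\ref{lem:drift2},
\[
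n_{k+1}=n_k-2\sigma_kn_k+O(n_k^3),\qquad
\theta_{k+1}=\theta_k+2c\sigma_kV(\theta_k)+O(n_k^2),
\]
where $\sigma_k/n_k$ lies between two positive constants. After decreasing the threshold in \eqref{slow}, that condition persists for all $k$, and $n_k\asymp1/k$. Put $t_k=c\log(1/n_k)$. Then $t_{k+1}-t_k=2c\sigma_k+O(n_k^2)$. Lift the $\theta_k$ to $\R^d$ and let $\phi_t$ be the flow of $V$. We obtain
\[
\theta_{k+1}=\phi_{t_{k+1}-t_k}(\theta_k)+O(n_k^2).
\]

We now use a standard shadowing argument, compare \cite{BH}. The maps $\phi_{\pm t_k}$ have Lipschitz constant at most $e^{\Lambda t_k}\le n_k^{-1/4}$. So the points $\hat\theta_k=\phi_{-t_k}(\theta_k)$ satisfy $|\hat\theta_{k+1}-\hat\theta_k|=O(n_k^{7/4})$. They converge, uniformly in the initial guess, to a point $\hat\theta$, and $|\hat\theta_k-\hat\theta|=O(k^{-3/4})$. Hence $|\theta_k-\phi_{t_k}(\hat\theta)|=O(k^{-1/2})$. Since $\cX^k=\cW(\theta_k)+O(n_k)$, the first claim holds with $\theta(t)=\phi_t(\hat\theta)$.

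Uniform convergence gives the continuity of $\hat\theta$. Start with $\xi=0$ and a fixed small $n$. Then $\theta_0\mapsto\hat\theta$ is a continuous map of $\R^d$ at bounded distance from the identity, so it is onto by Brouwer's fixed point theorem. The third claim follows from the first, because $t_k\to\infty$ and $t_{k+1}-t_k\to0$.
\end{proof}

\begin{corollary}\label{cor:lorenz}
(i) For every $d\geq1$ there are a tensor and a nonempty open set of initial guesses for which the fitted tensors of rank-two ALS accumulate on a whole embedded $d$-dimensional torus.

(ii) For every polynomial vector field $F$ on $\R^d$ there are a tensor and a smooth embedding of $\R^d$ into the tensor space with the following property. The image of the $\omega$-limit set of any bounded forward orbit of $F$ is the set of accumulation points of the fitted tensors of some rank-two ALS sequence. In particular, this set can be a copy of the Lorenz attractor.
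\end{corollary}
\begin{proof}
For (i), take a constant $V$ with rationally independent components. For (ii), substitute $x_j=\tan(\theta_j/2)$, choose an integer $l$ with $2l\ge\deg F$, and put
\[
V_j(\theta)=2\cos^2(\theta_j/2)\,F_j(x)\prod_{i=1}^d\cos^{2l}(\theta_i/2).
\]
This is a trigonometric polynomial. On $(-\pi,\pi)^d$ it is a positive multiple of the transformed field $F$, so bounded forward orbits keep their $\omega$-limit sets. The Lorenz equations with the classical parameters have a transitive strange attractor \cite{Tucker}, which is the $\omega$-limit set of one of its orbits.
\end{proof}

\begin{remark}
These sequences show both features of a swamp described in \cite{KN}. By \eqref{expand}, $\mathfrak J$ exceeds its limit by $\eta n_k+O(n_k^2)\asymp1/k$. The range ${\rm KR}(\mathbf B^k,\mathbf C^k)$ is the span of the mode-1 slices of $\cX^k$, so it moves by only $O(1/k)$ per sweep. Nevertheless, it is asymptotic to ${\rm span}\{u\circ u,\ w\circ u+u\circ w\}$ evaluated at $\theta(t_k)$, and this space determines $\theta(t_k)$. Stagnation of consecutive ranges is thus compatible with any of the flows above.
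\end{remark}

\section{Rotating factors for an open set of tensors}

A valley of positive dimension can be destroyed by perturbing $\cT$, but a valley that consists of one point persists. We now take $d=0$ and let the vector $n$ rotate. For this, $\fh$ has to act on $n$ by more than scalings.

\subsection{A degeneration with six terms}

We use a limit of conjugates of the algebra of diagonal matrices. Limits of this kind are studied in \cite{IM}, and we prove the facts that we need. For $u\in\R^2$, let $v(u)=u\otimes u\otimes u$, written in an orthonormal basis of the four-dimensional space of symmetric tensors. Put
\[
M(u)=u\,v(u)^T\in\R^{2\times4},\qquad \fM={\rm span}\{M(u):u\in\R^2\}.
\]
The space $\fM$ is the five-dimensional space of symmetric tensors of order four. For a traceless $2\times2$ matrix $L$, define $\hat L$ by $v(e^{tL}u)=e^{t\hat L}v(u)$. Then $LM+M\hat L^T\in\fM$ for $M\in\fM$. On binary forms, $g\in{\rm SL}_2(\R)$ acts by $(g\cdot n)(u)=n(g^{-1}u)$, and $L\cdot n$ denotes the derivative of this action.

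Fix an orthogonal basis $M_1,\dots,M_5$ of $\fM$ with $\|M_j\|_F^2=1/5$, and use it to identify $\R\oplus\fM$ with $\R^6$. Through its mode-1 slices, a $6\times6\times6$ core becomes a linear map from $\R\oplus\fM$ to $6\times6$ matrices. We call the core a {\bf graph} if this map is
\[
(s,M)\mapsto s\mathbf I+\begin{pmatrix}K_{11}(M)&M\\K_{21}(M)&K_{22}(M)\end{pmatrix}
\]
with linear maps $K_{ij}$. The {\bf form} of the graph is the binary sextic
\[
n(u)=\det\big(u,\ K_{11}(M(u))\,u\big).
\]
Let $\cS_0$ be the graph with all $K_{ij}=0$, and let $\mathfrak K$ be the span of its slices. We write $\zeta=(\zeta_1,Y,Z^T)$, so that $Y$ and $Z$ multiply the slices from the left and from the right.

\begin{lemma}\label{lem:six}
There is a regular degeneration $\cS(n)$ of $\cS_0$, indexed by the binary sextics $n$, where $\mathfrak C$ consists of the sextics with six distinct real projective roots. It has the following properties.
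\begin{enumerate}
\item If the unit vectors $u_1,\dots,u_6$ represent the roots of $n\in\mathfrak C$, then $\cS(n)$ has a CP decomposition whose second factor matrix has columns $(u_r,z_r)\in\R^2\oplus\R^4$ with $z_r=O(|n|)$.
\item The elements of $\fh$ are given by
\begin{equation}\label{h6}
Y=\begin{pmatrix}p\mathbf I+L&Y_{12}\\0&q\mathbf I-\hat L^T\end{pmatrix},\qquad \tr L=0,\qquad Y+Z\in\mathfrak K,
\end{equation}
with $\zeta_1$ determined by $Y$ and $Z$. Moreover, $\zeta\star n=(q-p)n+L\cdot n$.
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{The family.} The linear map $K_{11}\mapsto n$ sends a space of dimension $20$ onto the sextics, since every quartic is a linear function of $M(u)$. Its kernel thus has dimension $13$. The kernel contains the maps
\begin{equation}\label{trivial}
M\mapsto\lambda(M)\mathbf I+MY_{21},\qquad \lambda\in\fM^*,\quad Y_{21}\in\R^{4\times2}.
\end{equation}
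Evaluation at the rank-one matrices $M(u)$ shows that \eqref{trivial} vanishes only if $\lambda=0$ and $Y_{21}=0$. So these maps make up the kernel. We can add \eqref{trivial} to $K_{11}$ by shifting $s$ and conjugating the slices with a block lower unitriangular matrix.

If the slices of a graph commute, then for all $M,M'\in\fM$,
\begin{align*}
MK_{22}(M')-M'K_{22}(M)&=K_{11}(M')M-K_{11}(M)M',\\
MK_{21}(M')-M'K_{21}(M)&=K_{11}(M')K_{11}(M)-K_{11}(M)K_{11}(M').
\end{align*}
The linear operator on the left is injective. Indeed, suppose that $M(u)K(M(u'))=M(u')K(M(u))$. The columns of the two sides are parallel to $u$ and to $u'$, so both sides vanish for independent $u,u'$. Varying $u$ gives $K(M(u'))=0$. With fixed left inverses, we can therefore express $K_{22}$ linearly and $K_{21}$ quadratically through $K_{11}$.

Choose $K_{11}$ linear in $n$ and with form $n$, and define $\cS(n)$ by these expressions. Then every commutative graph with form $n$ is transformed into $\cS(n)$ by the shift and the conjugation just described.

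\emph{Condition (D1).} Let $n\in\mathfrak C$. Any five of the $M(u_r)$ are independent, so $\sum_r\omega_rM(u_r)=0$ with all $\omega_r\ne0$. Let $B_1=[u_1\cdots u_6]$, and let $F\in\R^{6\times4}$ have rows $\omega_rv(u_r)^T$. Then the range of $F$ is the kernel of $B_1$. Choose $B_2$ with $B_2F=\mathbf I$. The matrix $B=\binom{B_1}{B_2}$ is invertible, and the last four columns of $B^{-1}$ form $F$. The upper right block of $B\diag(d_r)B^{-1}$ is $\sum_rd_r\omega_rM(u_r)$. Hence these matrices are the slices of a commutative graph.

The columns $(u_r,z_r)$ of $B$ are common eigenvectors of the slices, so
\begin{equation}\label{eig}
\det\big(u_r,\ K_{11}(M(u))u_r\big)+\det(u_r,u)\,v(u)^Tz_r=0\qquad\text{for all }u .
\end{equation}
Taking $u=u_r$ shows that the form of this graph vanishes at all $u_r$. The form is not zero, since otherwise the slices would be conjugate to $\mathfrak K$, which contains nonzero nilpotent matrices. So it is a nonzero multiple of $n$. Conjugation with $\diag(\mathbf I,t\mathbf I)$ multiplies the form by $t$. Thus the slices of $\cS(n)$ are conjugate to the diagonal matrices, and $\cS(n)\in G\cdot\cI$. None of these conjugations changes the upper parts $u_r$ of the eigenvectors, and \eqref{eig} for $\cS(n)$ gives $z_r=O(|n|)$. Clearly $\cS_0$ has multilinear rank $(6,6,6)$.

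\emph{Conditions (D2) and (D3).} Suppose that $D_\zeta\cS_0=\cS_1(n)$. The matrix $\zeta_1$ contributes an arbitrary linear map into $\mathfrak K$, so we compute modulo $\mathfrak K$. The slice $\mathbf I$ gives $Y+Z\in\mathfrak K$. Since $\mathfrak K$ is an algebra, the other slices give
\[
\begin{pmatrix}-MY_{21}&Y_{11}M-MY_{22}\\0&Y_{21}M\end{pmatrix}\equiv
\begin{pmatrix}K_{11}(M)&0\\0&K_{22}(M)\end{pmatrix}\pmod{\mathfrak K}.
\]
So $K_{11}$ is of the form \eqref{trivial}. This gives $n=0$, and then $Y_{21}=0$.

The remaining condition is $Y_{11}M-MY_{22}\in\fM$. After subtracting a solution of the form \eqref{h6}, we may assume $Y_{11}=0$. Then $u\,v(u)^TY_{22}$ is a symmetric tensor, hence a multiple of $M(u)$. So every $v(u)$ is an eigenvector of $Y_{22}^T$, and $Y_{22}$ is scalar. This proves \eqref{h6}, and $\dim\fh=5+8+6=2\cdot6+7$.

\emph{The representation.} For block diagonal $Y$, conjugation with $e^Y$ maps a commutative graph with form $n$ to one with form $e^{q-p}e^L\cdot n$. Applied to $\cS(n)$, this gives $\cS(e^{q-p}e^L\cdot n)$ up to an element of $G$ at distance $O(|n|)$ from the identity. This proves the formula for $\zeta\star n$ when $Y$ and $Z$ are block diagonal, since a scalar $Y+Z$ is compensated by $\zeta_1$. If $Y$ and $Z$ are supported in the upper right block, then conjugation with $\diag(\mathbf I,t\mathbf I)$ divides $\zeta$ by $t$. This conjugation acts on $n$ by a scalar, so $\zeta\star n=0$.
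\end{proof}

\subsection{A drift that rotates}

Any $P\in G$ is a valley for the tensor $\cT=P\cdot\cS_0$. By \eqref{bform}, the corresponding form on $\fh\cong P\fh$ is
\[
\fb_P(\zeta,\zeta')=\langle P\cdot D^1_\zeta\cS_0,\,P\cdot D^1_{\zeta'}\cS_0\rangle
-\langle P\cdot D^3_\zeta\cS_0,\,P\cdot D^2_{\zeta'}\cS_0\rangle .
\]
Let $\mathbf J=\left(\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right)$. The matrix $\hat{\mathbf J}$ is nonzero and skew-symmetric.

\begin{lemma}\label{lem:elliptic}
There is $P^*\in G$ such that the solution $\zeta^*\in\fh$ of
\begin{equation}\label{zstar}
\fb_{P^*}(\zeta^*,\zeta')=p'-q'\qquad\text{for all }\zeta'\in\fh
\end{equation}
has $L^*=\omega\mathbf J$ with $\omega\ne0$.
\end{lemma}
\begin{proof}
Take $P_1=\mathbf I$, $P_2^TP_2=\diag(\mathbf I,G_2)$ and $P_3^TP_3=\diag(H_1,H_2)$. The induced inner product of two slices is $\tr(K^TP_2^TP_2K'P_3^TP_3)$, so different blocks and different slices are orthogonal. If $Y$ and $Z$ are supported in the upper right block, then every $D^i_\zeta\cS_0$ is supported in the upper right block of the first slice.

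Now let $Y=\diag(Y_1,Y_2)$ and $Z=-Y-s\mathbf I$. Then only the two diagonal blocks of the first slice and the upper right blocks of the other slices occur. Listed in this order, they are
\begin{align*}
D^1_\zeta\cS_0&=\big(s\mathbf I,\ s\mathbf I,\ M_j(Y_2+s\mathbf I)-Y_1M_j\big),\\
D^2_\zeta\cS_0&=\big(Y_1,\ Y_2,\ Y_1M_j\big),\\
D^3_\zeta\cS_0&=-\big(Y_1+s\mathbf I,\ Y_2+s\mathbf I,\ M_j(Y_2+s\mathbf I)\big).
\end{align*}
It therefore suffices to solve \eqref{zstar} on this six-dimensional subspace, with coordinates $(p,q,s,L)$.

Start from $H_1=\mathbf I/2$, $G_2=\mathbf I/4$ and $H_2=\mathbf I$. The form is then invariant under ${\rm O}(2)$. So the scalars $(p,q,s)$, the multiples of $\mathbf J$ and the symmetric matrices $L$ are mutually orthogonal. On the scalars the form is
\[
p'(2p+s)+q'(2q+2s-p)+s'(3s+q-p).
\]
The solution of \eqref{zstar} is thus $p=s=1/3$, $q=-2/3$, $L=0$.

Next put $H_1=\mathbf I/2+\Sigma$, with $\Sigma$ symmetric and traceless, and impose $L=\omega\mathbf J$. Regard \eqref{zstar} as six equations for $(p,q,s,\omega,\Sigma)$. At the solution just found, their derivative with respect to $\Sigma$ is $\frac23\tr(L'\Sigma)$. Together with the positivity in \eqref{bform}, this shows that the Jacobian is invertible. By the implicit function theorem there is a nearby solution for all symmetric $(G_2,H_2)$ near $(\mathbf I/4,\mathbf I)$.

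Test the equation with the element $\zeta_{\mathbf J}$ given by $p'=q'=s'=0$ and $L'=\mathbf J$. The matrices $\mathbf J$ and $\sum_jM_j^T\mathbf JM_j$ are skew-symmetric. So is $\sum_jM_j^TM_j\hat{\mathbf J}$, because $\sum_jM_j^TM_j$ is invariant under rotations and hence commutes with $\hat{\mathbf J}$. Their traces against $H_1$ or $H_2$ vanish, and what remains is
\[
\omega\,\fb_P(\zeta_{\mathbf J},\zeta_{\mathbf J})+(q+s)\tr(G_2\hat{\mathbf J}H_2)=0 .
\]
Here $q+s$ is close to $-1/3$. Choose $i,j$ with $\hat{\mathbf J}_{ij}\ne0$, and let $G_2=\mathbf I/4+te_ie_i^T$ and $H_2=\mathbf I+t(e_ie_j^T+e_je_i^T)$ for a small $t\ne0$. The trace equals $t^2\hat{\mathbf J}_{ij}$, so $\omega\ne0$.
\end{proof}

It remains to choose the residual so that this rotation is stable.

\begin{theorem}\label{thm:robust}
Let $R\ge6$ and $I,J,K\ge R$. There are a nonempty open set of tensors $\cT\in\R^{I\times J\times K}$ and a nonempty open set of initial guesses such that, for every choice from these two sets, the following holds. All ALS subproblems have unique solutions and the fitted tensors converge. There are a plane in $\R^J$ and six indices $r$ such that, for each of them, the accumulation points of $(\R b_r^k)_k$ in projective space are exactly the lines through the origin in this plane. In particular, the normalized columns of $\mathbf B^k$ do not converge, even up to sign and permutation.
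\end{theorem}
\begin{proof}
We first treat $I=J=K=R=6$.

\emph{The drift.} Let the point $P$ be a valley and put $e(n)=h_n(P)$. The residual is orthogonal to $P\cdot\fT$, so \eqref{star} gives $dh_n(P\zeta')=e(\zeta'\star n)$. Equation \eqref{drift} becomes
\begin{equation}\label{drift6}
\fb(\zeta,\zeta')=(p'-q')\,e(n)-e(L'\cdot n)\qquad\text{for all }\zeta'\in\fh .
\end{equation}
We study the vector field $n\mapsto\zeta(n)\star n$ near the rotations of the sextic
\[
n^*(x,y)=\tfrac12(x^2+y^2)^3+{\rm Re}\,(x+iy)^6 .
\]
On the unit circle this is $\frac12+\cos6\psi$, so $n^*\in\mathfrak C$. Write
\[
n=\nu\,e^{\varphi\mathbf J}e^{\Sigma}\cdot(n^*+\chi).
\]
Here $\nu>0$, $\varphi\in\R$, the matrix $\Sigma$ is symmetric and traceless, and $\chi$ lies in a fixed complement of $\R n^*+\{L\cdot n^*\}$. This space has dimension four, because $n^*$ has more than two distinct roots. For small $\Sigma$ and $\chi$ we therefore have local coordinates on $\mathfrak C$.

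Let $e^*(n)$ be the mean of $n$ over the unit circle, and put $\ell(\Sigma)=e^*(e^\Sigma\cdot n^*)$. If $\Sigma$ has eigenvalues $\pm\varrho$, the first term of $n^*$ contributes
\[
\tfrac12\big(\cosh^32\varrho+\tfrac32\cosh2\varrho\,\sinh^22\varrho\big)
\]
to $\ell$. The contribution of the second term has angular frequency three in the plane of the matrices $\Sigma$, so it is $O(\varrho^3)$. Hence $\ell=\frac12+6\varrho^2+O(\varrho^3)$ has a nondegenerate minimum at $\Sigma=0$.

The vector field is homogeneous of degree two and is tangent to the orbits of $\R_+\times{\rm SL}_2(\R)$. In our coordinates it therefore satisfies
\begin{equation}\label{ode}
\dot\nu=-\nu^2\Gamma,\qquad \dot\varphi=\nu\Theta,\qquad \dot\ell=-\nu\Delta,\qquad \dot\chi=0 .
\end{equation}
The functions $\Gamma,\Theta,\Delta$ are continuous in $(\varphi,\Sigma,\chi,\fb,e)$, periodic in $\varphi$ and linear in $e$.

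\emph{A trapping region.} Consider $\fb=\fb_{P^*}$, $e=e^*$, $\chi=0$ and $\nu=1$. By \eqref{drift6},
\[
\zeta=e^*(n)\zeta^*+\tilde\zeta,\qquad\text{where}\quad \fb(\tilde\zeta,\zeta')=-e^*(L'\cdot n).
\]
The mean $e^*$ is invariant under rotations. So, for small $\Sigma$, we have $\tilde\zeta=0$ exactly when $\Sigma=0$. At $\Sigma=0$ we obtain
\[
\Gamma=\tfrac12(p^*-q^*)=\tfrac12\fb(\zeta^*,\zeta^*)>0,\qquad \Theta=\tfrac12\omega .
\]
Since $L^*=\omega\mathbf J$ does not change $e^*$, for small $\Sigma\ne0$ we obtain
\[
\Delta=-e^*(\tilde L\cdot n)=\fb(\tilde\zeta,\tilde\zeta)>0 .
\]
Hence there is a small $\epsilon>0$ such that, for $\Sigma$ near $0$ and all $\varphi$,
\begin{equation}\label{trap}
\Gamma>0\ \text{ and }\ \omega\Theta>0\ \text{ if }\ \ell\le\tfrac12+2\epsilon,\qquad
\Delta>0\ \text{ if }\ \tfrac12+\epsilon\le\ell\le\tfrac12+2\epsilon .
\end{equation}
By compactness, \eqref{trap} persists for $|\chi|\le\chi_0$, with some $\chi_0>0$, and for all $(\fb,e)$ near $(\fb_{P^*},e^*)$. It is also unaffected if $e$ is multiplied by a positive number.

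\emph{The tensors.} By (D2) there is $\cE^*\perp P^*\cdot\fT$ with $-\langle\cE^*,P^*\cdot\cS_1(n)\rangle=e^*(n)$ for all $n$. Let $\cT^*=P^*\cdot\cS_0+t\cE^*$ with a small $t>0$. Then $P^*$ is critical for $f_0$, and the Hessian differs by $O(t)$ from its value at $t=0$. So $P^*$ is a valley, with $e=te^*$ and $\fb=\fb_{P^*}+O(t)$, and \eqref{trap} holds. Fix $t$. The implicit function theorem on $\fP$ gives, for every $\cT$ near $\cT^*$, a valley $P(\cT)$ that depends smoothly on $\cT$ and for which \eqref{trap} holds uniformly.

\emph{The iteration.} Start with coordinates that satisfy \eqref{slow}, with $\ell<\frac12+\epsilon$, $|\chi|<\chi_0/2$ and a small value $\nu_0$ of $\nu$. By Proposition~\ref{prop:drift}, this defines a nonempty open set of pairs of a tensor and an initial guess. It contains a product of nonempty open sets. By \eqref{step} and \eqref{ode}, a sweep gives
\begin{align*}
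\nu^+&=\nu-\nu^2\Gamma+O(\nu^3),&\varphi^+&=\varphi+\nu\Theta+O(\nu^2),\\
\ell^+&=\ell-\nu\Delta+O(\nu^2),&\chi^+&=\chi+O(\nu^2).
\end{align*}
As long as $\ell\le\frac12+2\epsilon$ and $|\chi|\le\chi_0$, the increments of $1/\nu_k$ lie between two positive constants. Thus $\sum_k\nu_k^2=O(\nu_0)$, and $\chi$ moves by less than $\chi_0/2$ in total. The matrix $\Sigma$ moves by $O(\nu_0)$ per sweep, and $\ell$ decreases whenever $\ell\ge\frac12+\epsilon$. By induction, the iterates stay in the region. It follows that
\[
\nu_k\asymp1/k,\qquad |\varphi_k|\asymp\log k,\qquad \varphi_{k+1}-\varphi_k\to0 .
\]
In particular, $P^k\to P(\cT)$ and $\cX^k\to P(\cT)\cdot\cS_0$.

A CP decomposition with invertible factor matrices is unique up to scaling and permutation \cite{Kruskal}. By Lemma~\ref{lem:six}, the columns of $\mathbf B^k$ are therefore proportional to $P_2^k\,(u_r^k,O(\nu_k))$, where the $u_r^k$ are the roots of $n_k$. These roots stay uniformly separated. By Lemma~\ref{lem:core}, $\mathbf B^{k+1}=(\mathbf I+O(\nu_k))\mathbf B^k$, so each column follows one root. The angle of each root is $\varphi_k+O(1)$, and its increments tend to zero. Hence every line in the plane $P_2(\cT)(\R^2\oplus0)$ is an accumulation point of each column, and there are no others. Convergence up to sign and permutation would allow only finitely many accumulation points.

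\emph{Other ranks and formats.} Replace $\cS(n)$ by its direct sum with the diagonal core of size $R-6$. Replace each $P_i^*$ by $\diag(P_i^*,\mathbf I)$, padded with zero rows, and pad $\cE^*$ with zeros. The off-diagonal blocks of the $\zeta_i$ contribute injectively to pairwise different mixed blocks of the core. So (D1)--(D3) still hold, and $\fh$ gains only the $2(R-6)$ scalings of the new terms. These act trivially on $n$ and are $\fb_{P^*}$-orthogonal to the previous elements. Thus \eqref{trap} holds as before, and the rest of the proof applies to the first six terms.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BH}
M.~Bena\"im and M.W.~Hirsch.
\newblock {\it Asymptotic pseudotrajectories and chain recurrent flows, with applications.}
\newblock J. Dynam. Differential Equations, {\bf 8} (1996), pp.~141--176.

\bibitem{Carr}
J.~Carr.
\newblock Applications of Centre Manifold Theory.
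\newblock Springer, New York, 1981.

\bibitem{CC}
J.D.~Carroll and J.J.~Chang.
\newblock {\it Analysis of individual differences in multidimensional scaling via an N-way generalization of ``Eckart-Young'' decomposition.}
\newblock Psychometrika, {\bf 35} (1970), pp.~283--319.

\bibitem{SilLim}
V.~de~Silva and L.-H.~Lim.
\newblock {\it Tensor rank and the ill-posedness of the best low-rank approximation problem.}
\newblock SIAM J. Matrix Anal. Appl., {\bf 30} (2008), pp.~1084--1127.

\bibitem{EHK}
M.~Espig, W.~Hackbusch and A.~Khachatryan.
\newblock {\it On the convergence of alternating least squares optimisation in tensor format representations.}
\newblock arXiv:1506.00062 (2015).

\bibitem{Harshman}
R.A.~Harshman.
\newblock {\it Foundations of the PARAFAC procedure.}
\newblock UCLA Working Papers in Phonetics, {\bf 16} (1970), pp.~1--84.

\bibitem{Hitch}
F.L.~Hitchcock.
\newblock {\it The expression of a tensor or a polyadic as a sum of products.}
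\newblock J. Math. Phys., {\bf 6} (1927), pp.~164--189.

\bibitem{HINW}
N.~Hu, M.A.~Iwen, D.~Needell and R.~Wang.
\newblock {\it Convergence of the alternating least squares algorithm for CP tensor decompositions.}
\newblock arXiv:2505.14037 (2025).

\bibitem{IM}
A.~Iliev and L.~Manivel.
\newblock {\it Varieties of reductions for $\mathfrak{gl}_n$.}
\newblock In: Projective Varieties with Unexpected Properties, de Gruyter, Berlin, 2005, pp.~287--316.

\bibitem{Keller}
H.B.~Keller.
\newblock {\it On the solution of singular and semidefinite linear systems by iteration.}
\newblock J. Soc. Indust. Appl. Math. Ser. B Numer. Anal., {\bf 2} (1965), pp.~281--290.

\bibitem{KN}
S.~Kindermann and C.~Navasca.
\newblock {\it Analysis and approximation of the canonical polyadic tensor decomposition.}
\newblock arXiv:1109.3832 (2011).

\bibitem{Kolda}
T.G.~Kolda and B.W.~Bader.
\newblock {\it Tensor decompositions and applications.}
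\newblock SIAM Rev., {\bf 51} (2009), pp.~455--500.

\bibitem{Krijnen}
W.P.~Krijnen, T.K.~Dijkstra and A.~Stegeman.
\newblock {\it On the non-existence of optimal solutions and the occurrence of ``degeneracy'' in the Candecomp/Parafac model.}
\newblock Psychometrika, {\bf 73} (2008), pp.~431--439.

\bibitem{Kruskal}
J.B.~Kruskal.
\newblock {\it Three-way arrays: rank and uniqueness of trilinear decompositions, with application to arithmetic complexity and statistics.}
\newblock Linear Algebra Appl., {\bf 18} (1977), pp.~95--138.

\bibitem{LKN}
N.~Li, S.~Kindermann and C.~Navasca.
\newblock {\it Some convergence results on the regularized alternating least-squares method for tensor decomposition.}
\newblock arXiv:1109.3831 (2011).

\bibitem{Musings}
M.J.~Mohlenkamp.
\newblock {\it Musings on multilinear fitting.}
\newblock Linear Algebra Appl., {\bf 438} (2013), pp.~834--852.

\bibitem{Swamps}
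M.J.~Mohlenkamp.
\newblock {\it The dynamics of swamps in the canonical tensor approximation problem.}
\newblock SIAM J. Appl. Dyn. Syst., {\bf 18} (2019), pp.~1293--1333.

\bibitem{Paatero}
P.~Paatero.
\newblock {\it Construction and analysis of degenerate PARAFAC models.}
\newblock J. Chemometrics, {\bf 14} (2000), pp.~285--299.

\bibitem{Powell}
M.J.D.~Powell.
\newblock {\it On search directions for minimization algorithms.}
\newblock Math. Programming, {\bf 4} (1973), pp.~193--201.

\bibitem{Tao}
T.~Tao.
\newblock {\it On the universality of potential well dynamics.}
\newblock Dyn. Partial Differ. Equ., {\bf 14} (2017), pp.~219--238.

\bibitem{Torres}
F.~Torres de Lizaur.
\newblock {\it Chaos in the incompressible Euler equation on manifolds of high dimension.}
\newblock Invent. Math., {\bf 228} (2022), pp.~687--715.

\bibitem{Tucker}
W.~Tucker.
\newblock {\it A rigorous ODE solver and Smale's 14th problem.}
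\newblock Found. Comput. Math., {\bf 2} (2002), pp.~53--117.

\bibitem{Usch12}
A.~Uschmajew.
\newblock {\it Local convergence of the alternating least squares algorithm for canonical tensor approximation.}
\newblock SIAM J. Matrix Anal. Appl., {\bf 33} (2012), pp.~639--652.

\bibitem{Usch15}
A.~Uschmajew.
\newblock {\it A new convergence proof for the higher-order power method and generalizations.}
\newblock Pac. J. Optim., {\bf 11} (2015), pp.~309--321; arXiv:1407.4586.

\bibitem{WangChu}
L.~Wang and M.T.~Chu.
\newblock {\it On the global convergence of the alternating least squares method for rank-one approximation to generic tensors.}
\newblock SIAM J. Matrix Anal. Appl., {\bf 35} (2014), pp.~1058--1072.

\end{thebibliography}
\end{document}
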